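# Runtime Bounds for a Coevolutionary Algorithm on Ordinal and Near-Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Hevia Fajardo, Toutouh, Hemberg, O'Reilly and Lehre (FOGA 2025) bounded the runtime of the coevolutionary algorithm NCP-CoEA on *level games*, where tournaments never contradict a fixed ranking of the strategy profiles. Their theorem covers only some weighted and ordinal potential games, and they left near-potential games open. We extend the guarantee to all of these classes. Our main theorem allows arbitrary tournament outcomes between profiles whose ranks differ by at most $\Delta$, and the case $\Delta=0$ recovers and sharpens their theorem. It bounds the time to reach an approximate equilibrium of any near-potential game. A second theorem bounds the time to reach an exact equilibrium of any ordinal potential game. The first extension uses a larger population and the second a smaller mutation rate. We prove that the original parameter regime fails on both classes, and that our population size has the optimal exponent.

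**CCS Concepts:** Theory of computation → Evolutionary algorithms.

**Keywords:** coevolution, runtime analysis, near-potential games, ordinal potential games

## 1 Introduction

In a potential game [13], a single function records whether a unilateral change of strategy benefits the player who makes it. This suggests searching for equilibria with optimisation heuristics. A black-box algorithm, however, sees only payoffs, and must infer from them which of two profiles is better.

The NCP-CoEA of Hevia Fajardo et al. [8] does so by adding payoff differences along a path between the two profiles. Their main theorem [8, Theorem 4.2] assumes that this comparison respects a partition into $m$ ordered levels. Suppose that mutation leaves level $j$ upwards with probability $h_j$, and avoids falling with probability $1/2+\delta$. For $I$ players and a logarithmic population size $\lambda$, they bound the expected number of payoff evaluations by

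$$\frac{16I}{\delta^2}\sum_{j=1}^{m-1}\left(\lambda\ln\frac{6\delta\lambda}{4+z_j\delta\lambda}+\frac1{z_j}\right),\qquad z_j=\Big(\frac{2\delta}{1+2\delta}\Big)^2h_j. \tag{1}$$

The assumption holds for exact potential games, but it is fragile. An arbitrarily small change of the payoffs can create cycles in the comparison. We prove three results for the same algorithm without this assumption. Below, $k$ bounds the number of strategies of a player.

First, we allow comparisons to be wrong within a distance $\Delta$ of each level (Theorem 4.3). The runtime then grows only by a logarithmic factor for a given $\lambda$, provided the required population is multiplied by $1+O(\Delta/\min_jh_j)$. Consequently, in games at distance $\alpha$ from an exact potential game, the algorithm finds an $\varepsilon$-Nash equilibrium in polynomial time whenever $\varepsilon-\alpha=\Omega(\alpha I)$ and the potential has polynomial range relative to $\varepsilon$. The authors of [8] expected the algorithm to be useful on such games and left the question for future work.

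Second, we cover every ordinal potential game, and hence every weighted one (Theorem 4.5). With a polynomially small mutation rate, the runtime is polynomial in $I$, $k$ and the number of potential values.

Third, we show that the parameters must change (Theorem 4.6). For every $c$ and every small $\eta>0$, there are near-potential games on which all population sizes from $240\ln k$ to $k^{1-\eta}$ need more than $k^c$ generations, whereas $\lambda=\Theta(k\ln k)$ needs $O(k\ln^2k)$ evaluations. Logarithmic populations with a constant mutation parameter fail in the same way on ordinal potential games.

Section 2 reviews earlier work, and Section 3 gives definitions and two tools. Section 4 proves the main theorem and then treats near-potential games, ordinal potential games and the lower bound. Section 5 lists open questions.

## 2 Related Work

*Potential games.* Exact, weighted and ordinal potential games are due to Monderer and Shapley [13]. We use the distance to potential games of Candogan et al. [3], who showed that better response trajectories eventually remain among the $\alpha|\boldsymbol S|$-Nash equilibria, where $\boldsymbol S$ is the set of profiles. Our bounds concern first hitting times of one general-purpose heuristic. They do not improve the complexity of equilibrium computation itself.

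*Runtime of coevolutionary algorithms.* Runtime analysis of competitive coevolution began with Lehre [11], and recent work includes the retention of equilibria [2]. We know of no runtime bound for NCP-CoEA other than those in [8]. Tournament selection with *random* comparison errors is analysed in [12]. Our errors are systematic, as in the imprecise comparisons of Ajtai et al. [1].

*Level-based theorems.* Bound (1) comes from the theorem of Corus et al. [4]. The strongest version we know is by Doerr and Kötzing [6]. On level games it already gives the powers of $\delta$ that we obtain. Our gain over it for $\Delta=0$ is only logarithmic: a factor $\ln(1/\delta)$ disappears when $h_j=\Theta(\delta)$.

The main difference arises for $\Delta>0$. Both theorems need every fraction up to some $\gamma_0$ above a level boundary to grow in expectation. If most individuals lie just below the boundary and beat those above it, only new mutations support this growth. A direct application therefore needs $\gamma_0=O(h_j)$. This gives a runtime quadratic in $1/h_j$ and a population of order at least $1/h_j$, however small $\Delta$ is.

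*Population dynamics.* Reducing a process with rare mutations to a chain on monomorphic populations is a standard idea [7]. Czyzowicz et al. [5] proved polynomial absorption times for Lotka–Volterra protocols with a fixed interaction matrix, using a classical Lyapunov function of replicator dynamics [9]. Lemma 3.4 adapts their idea to generational selection, with a bound independent of the game.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm.

*Potential games.* A game has $I$ players, a finite set of profiles $\boldsymbol S=S_1\times\dots\times S_I$ with $|S_i|\le k$, and payoffs $u_i:\boldsymbol S\to\mathbb R$. A profile is an *$\varepsilon$-Nash equilibrium* if no player gains more than $\varepsilon$ by deviating alone. For $\varepsilon=0$ it is a Nash equilibrium.

**Definition 3.1.** Let $P:\boldsymbol S\to\mathbb R$, and let $\sigma,\sigma'$ range over all pairs of profiles that differ only in the strategy of some player $i$. The game is

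- an *$\alpha$-potential game* with potential $P$ if $u_i(\sigma)-u_i(\sigma')$ and $P(\sigma)-P(\sigma')$ always differ by at most $\alpha$;
- an *ordinal potential game* with potential $P$ if these two numbers always have the same sign.

Exact potential games are the case $\alpha=0$. For arbitrary $\sigma=(s_1,\dots,s_I)$ and $\sigma'=(s'_1,\dots,s'_I)$, the comparison of [8] uses

$$d(\sigma,\sigma')=\sum_{i=1}^I\big(u_i(s'_1,\dots,s'_{i-1},s_i,\dots,s_I)-u_i(s'_1,\dots,s'_i,s_{i+1},\dots,s_I)\big).$$

The *winner* of the ordered pair $(\sigma,\sigma')$ is $\sigma$ if $d(\sigma,\sigma')>0$, and $\sigma'$ otherwise. We say that $\sigma$ *beats* $\sigma'$ if it wins in both orders.

**Lemma 3.2.** *In an $\alpha$-potential game, $\sigma$ beats $\sigma'$ whenever $P(\sigma)>P(\sigma')+\alpha I$.*

*Proof.* Replacing each $u_i$ by $P$ changes $d$ by at most $\alpha I$ and makes the sum telescope. Hence $d(\sigma,\sigma')>0>d(\sigma',\sigma)$. □

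*Algorithm.* We analyse the following algorithm.

> **Algorithm 1: NCP-CoEA [8].** Sample the $\lambda$ individuals of $P_0$ independently and uniformly from $\boldsymbol S$. Create each of the $\lambda$ individuals of $P_{t+1}$ independently: draw an ordered pair uniformly with replacement from $P_t$, and apply the operator $\mathrm{mut}$ to its winner.

*Standard mutation* with parameter $\chi$ *resamples* each player independently with probability $\chi/I$, giving that player a uniformly random strategy. It resamples nobody with probability at least $1-\chi$.

A tournament costs at most $2I$ payoff evaluations. As in [8], the runtime for a target set $A$ is $T=2I\lambda\min\{t: P_t\cap A\ne\emptyset\}$. Our upper bounds hold for every initial population.

### 3.1 Growth and Fixation

The first tool follows the generating function method for branching processes with immigration. Exponential potentials with a fixed parameter are also used in [4].

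**Lemma 3.3.** *Let $\beta\in(0,1]$, $K,B>0$ and $\mu_0,\mu_1,\ldots\ge0$. Let $(X_t)$ be a process with given $X_0$, and let $\tau$ be a stopping time. Suppose that whenever $t<\tau$, we have $X_t\le K$ and, given the past, $X_{t+1}$ is binomial with mean at least $(1+\beta)X_t+\mu_t$. Put $\theta_s=(1/\beta+B(1+\beta)^{-s})^{-1}$. Then*

$$\Pr[\tau>t]\le\exp\Big(\frac KB-\theta_tX_0-\frac12\sum_{u=0}^{t-1}\mu_u\theta_{t-u}\Big).$$

*Proof.* A binomial variable $X$ with mean $M$ satisfies
$$\mathrm E[e^{-\theta X}]\le e^{-M(1-e^{-\theta})}\le e^{-M\theta/(1+\theta)}\qquad(\theta\ge0). \tag{2}$$
Also $(1+\beta)\theta_s/(1+\theta_s)=\theta_{s+1}$. So $Z_u=\mathrm E[\mathbf 1_{\tau>u}\,e^{-\theta_{t-u}X_u}]$ satisfies $Z_{u+1}\le Z_u\,e^{-\mu_u\theta_{t-u}/2}$ for $u<t$. The claim follows from $Z_0\le e^{-\theta_tX_0}$ and $Z_t\ge e^{-K/B}\Pr[\tau>t]$. □

The second tool says that selection alone cannot preserve diversity for long, even when comparisons are cyclic. A population is *monomorphic* if all its individuals are equal.

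**Lemma 3.4.** *In every game and from every population, Algorithm 1 without mutation becomes monomorphic after at most $F:=9\lambda^4\ln(e\lambda)$ generations in expectation.*

*Proof.* Suppose that at least two distinct profiles $\sigma_i$ are present, with $N_i=\lambda x_i\ge1$ copies each. Define the antisymmetric matrix
$$M_{ij}=\mathbf 1[d(\sigma_i,\sigma_j)>0]-\mathbf 1[d(\sigma_j,\sigma_i)>0].$$
The next count $N'_i$ is binomial with parameters $\lambda$ and $p_i=x_i(1+(Mx)_i)$. By the minimax theorem there is a probability vector $\pi$ with $\pi^{\mathsf T}M\le0$. Hence $\sum_i\pi_ip_i/x_i\le1$.

Squaring is $2\sqrt\lambda$-Lipschitz on $[0,\sqrt\lambda]$, and $1-p_i\ge(1-x_i)^2\ge\lambda^{-2}$. Therefore
$$\mathrm{Var}\big(\sqrt{N_i'}\big)\ge\frac{\mathrm{Var}(N'_i)}{4\lambda}\ge\frac{p_i}{4\lambda^2},\qquad\text{and so}\qquad \mathrm E\big[\sqrt{N'_i}\big]\le\sqrt{\lambda p_i}\;e^{-1/(8\lambda^3)}.$$
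Let $V=\prod_iN_i^{\pi_i/2}$, and let $V'$ be its next value. The weighted AM–GM inequality and Jensen's inequality give
$$\mathrm E[V'/V]\le\sum_i\pi_i\,\mathrm E\big[\sqrt{N'_i/N_i}\big]\le e^{-1/(8\lambda^3)}\sum_i\pi_i\sqrt{p_i/x_i}\le e^{-1/(8\lambda^3)}.$$
While all these profiles are present, $1\le V\le\sqrt\lambda$. They thus all survive $t$ generations with probability at most $\sqrt\lambda\,e^{-t/(8\lambda^3)}$. So one of them disappears in expected time at most $1+4\lambda^3\ln\lambda+8\lambda^3\le F/\lambda$. At most $\lambda-1$ profiles have to disappear. □

## 4 Runtime Analysis

We begin with the class of games.

**Definition 4.1.** Let $\Delta\ge0$ and let $m\ge2$ be an integer. A game with target set $A$ is a *$\Delta$-level game* with *height* $\Phi:\boldsymbol S\setminus A\to[1,m-1]$ if $\sigma$ beats $\sigma'$ for all $\sigma,\sigma'\notin A$ with $\Phi(\sigma)>\Phi(\sigma')+\Delta$. We set $\Phi=\infty$ on $A$.

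Heights are real numbers, and nothing is required of pairs whose heights differ by at most $\Delta$. We read the level games of [8] as their proof does: each profile beats all profiles on lower levels. A level game with levels $A_1,\dots,A_m$ is then a $0$-level game with $A=A_m$ and $\Phi=j$ on $A_j$.

Let $\delta\in(0,1/2]$ and $h_1,\dots,h_{m-1}\in(0,\delta]$. Put $h_*=\min_jh_j$ and $\Lambda=\ln(32m/h_*)$.

**Assumption 1.** *For all $j\in[m-1]$, $y\in(j-1,j]$ and $\sigma\notin A$ with $\Phi(\sigma)\ge y$, we have $\Pr[\Phi(\mathrm{mut}(\sigma))\ge y+1+2\Delta]\ge h_j$.*

**Assumption 2.** *For all $\sigma\notin A$, we have $\Pr[\Phi(\mathrm{mut}(\sigma))\ge\Phi(\sigma)]\ge p_0:=1/2+\delta$.*

**Assumption 3.** *The population size satisfies $\lambda\ge\dfrac{8\Lambda}{\delta^2}\Big(1+\dfrac{20\Delta}{h_*}\Big)$.*

Wrong comparisons can move the entire population downwards. The next lemma limits this movement to $\Delta$ per generation. Put $\gamma=\delta/2$. Let $N_t(y)$ count the individuals of $P_t$ with height at least $y$, and let $\omega_t(y)$ be the probability that a tournament in $P_t$ has a winner of height at least $y$.

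**Lemma 4.2.** *In a $\Delta$-level game, the following hold under Assumption 2.*

*(a) If $P_t\cap A=\emptyset$ and $N_t(y)\ge x\lambda$ with $x\in[0,1]$, then $\omega_t(y-\Delta)\ge2x-x^2$.*

*(b) Let $N_0(y)\ge\gamma\lambda$. The probability that $N_t(y-t\Delta)\le\gamma\lambda/2$ for some $t<n$ before the target is found is at most $ne^{-\delta^2\lambda/4}$.*

*Proof.* If either contestant has height at least $y$, the winner has height at least $y-\Delta$. This proves (a).

For (b), let $Y_t=\min\{N_t(y-t\Delta),\gamma\lambda\}$. Before the target is found, (a) shows that $N_{t+1}(y-(t+1)\Delta)$ is binomial with mean at least $p_0(2-\gamma)Y_t\ge(1+\delta)Y_t$. By (2),
$$\mathrm E[e^{-\delta Y_{t+1}}\mid P_t]\le e^{-\delta Y_t}+e^{-\delta\gamma\lambda}.$$
Stop when $Y_t\le\gamma\lambda/2$, the target is found, or $t=n-1$. The stopped value of $e^{-\delta Y_t}$ has expectation at most $ne^{-\delta\gamma\lambda}$. Markov's inequality at $e^{-\delta\gamma\lambda/2}$ completes the proof. □

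We can now state our main theorem.

**Theorem 4.3.** *Under Assumptions 1–3, the runtime of Algorithm 1 on a $\Delta$-level game satisfies*

$$\mathrm E[T]=O\left(I\sum_{j=1}^{m-1}\left(\frac\lambda\delta\ln\Big(2+\frac{\delta+\Delta\Lambda}{h_j}\Big)+\frac1{\delta^2h_j}\right)\right),$$

*where the implied constant is absolute.*

The idea is that many mutants are created well above the population before it has lost half a level. These mutants multiply unless a $\gamma$-fraction of the population comes within $\Delta$ of their height. That event already counts as progress, so the mutants never have to win a close comparison.

*Proof.* We divide the run into attempts, each consisting of phases $i=2,\dots,2m-2$. Put $y_i=i/2+\Delta$. Phase $i$ *succeeds* as soon as the target has been found or $N_t(y_{i+1})\ge\gamma\lambda$, and the next phase then begins. Since $y_{2m-1}>m-1$, success of the last phase implies that the target has been found.

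Fix a phase $i$ and count time from its beginning. Put $j=\lceil i/2\rceil$, $h=h_j$, $z=y_{i+1}+\Delta$, and
$$b=\delta+40\Delta\Lambda,\qquad\frac1\rho=\frac{40}{\delta^2\lambda h}+\frac{10}b,\qquad n=\Big\lceil\frac\Lambda\rho\Big\rceil,\qquad\ell=\Big\lceil\frac{\ln(b/h)}{\ln(1+\gamma)}\Big\rceil.$$
Assumption 3 gives $\Delta\Lambda/\rho\le\frac14+\frac14$ and $\Lambda/\rho\le5/h+10\Lambda/\delta$. Hence
$$(n-1)\Delta<1/2\qquad\text{and}\qquad n\le16\Lambda/h_*. \tag{3}$$

A phase $i>2$ *slips* if $N_t(y_i-t\Delta)\le\gamma\lambda/2$ at some time $t<n$ before it succeeds. Phase 2 never slips. Let $\tau$ be the time at which the phase succeeds or slips. The phase *fails* if it slips or if $\tau>\ell+n$, and then a new attempt begins.

*Growth.* Let $t<\tau$, $X_t=N_t(z)$ and $x=X_t/\lambda$. Fewer than $\gamma\lambda$ individuals have height at least $z-\Delta$. Each of the others is beaten by every individual of height at least $z$. Thus $X_t<\gamma\lambda$ and $\omega_t(z)\ge2x(1-\gamma)$. An offspring therefore has height at least $z$ with probability at least $2p_0(1-\gamma)x\ge(1+\gamma)x$.

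Suppose in addition that $t<n$, and let $y=i/2-t\Delta$. By (3), $y\in(j-1,j]$ and $y+1+2\Delta>z$. If $i>2$, the phase has not slipped, so Lemma 4.2(a) gives $\omega_t(y)\ge\gamma-\gamma^2/4\ge2\delta/5$. If $i=2$, then $\omega_t(y)=1$. We apply Assumption 2 to winners of height at least $z$, and Assumption 1 to winners with height in $[y,z)$. Since $h\le\delta\le1/2$, an offspring has height at least $z$ with probability at least
$$p_0\,\omega_t(z)+\frac h4\big(\omega_t(y)-\omega_t(z)\big)\ge\Big(p_0-\frac\delta4\Big)2x(1-\gamma)+\frac{\delta h}{10}\ge(1+\gamma)x+\frac{\delta h}{10}.$$

*Length of a phase.* We use Lemma 3.3 with $\beta=\gamma$ and $K=B=\gamma\lambda$. We take $\mu_t=\delta h\lambda/10$ for $t<n$, and $\mu_t=0$ afterwards. For $s\ge\ell$ we have $\theta_s\ge(1/\gamma+\gamma\lambda h/b)^{-1}$, which gives $\mu_0\theta_s/2\ge\rho$. Keeping the first $v$ terms of the sum in the lemma yields
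$$\Pr[\tau>\ell+v]\le e^{1-\rho v}\qquad(0\le v\le n). \tag{4}$$
The expected length of the phase is therefore at most
$$\ell+e\Big(1+\frac1\rho\Big)=O\Big(\frac1\delta\ln\Big(2+\frac{\delta+\Delta\Lambda}{h}\Big)+\frac1{\delta^2\lambda h}\Big).$$

*Failure of a phase.* By (4), $\Pr[\tau>\ell+n]\le e^{1-\Lambda}\le1/(16m)$. By Lemma 4.2(b), (3) and $e^\Lambda\ge128$, the phase slips with probability at most
$$ne^{-2\Lambda}\le\frac{\Lambda e^{-\Lambda}}{2m}\le\frac1{16m}.$$

An attempt has fewer than $2m$ phases, so it succeeds with probability at least $3/4$ from any population. Each index $j$ belongs to at most two phases. Summing the phase lengths and multiplying by $\frac43\cdot2I\lambda$ proves the theorem. □

Theorem 4.3 contains [8, Theorem 4.2] up to an absolute constant. To see this, set $\Delta=0$ and replace each $h_j$ by $\min\{h_j,\delta\}\ge\delta h_j$. The population size required in [8] is at least $(2+4\delta)\delta^{-3}\ln(128m/\min_jz_j)$, which implies Assumption 3. Distinguishing whether $z_j\delta\lambda\ge4$ shows that our bound is at most a constant times (1). The factors $\delta^{-2}$ and $\delta^{-4}$ in the two terms of (1) improve to $\delta^{-1}$ and $\delta^{-2}$.

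### 4.1 Polynomial Runtime on Near-Potential Games

In an $\alpha$-potential game, a rescaled potential serves as the height.

**Theorem 4.4.** *Consider an $\alpha$-potential game, standard mutation with $0<\chi\le1/4$, and the target set of $\varepsilon$-Nash equilibria, where $\varepsilon>\alpha$. Put*
$$r=\max\Big\{1,\Big\lceil\frac{4\alpha I}{\varepsilon-\alpha}\Big\rceil\Big\},\quad g=\frac{r(\varepsilon-\alpha)}2,\quad m=2+\Big\lceil\frac{\max P-\min P}g\Big\rceil,\quad H=\Big(\frac{Ik}\chi\Big)^r.$$
*There is an absolute constant $C$ such that $\lambda\ge C(1+\alpha IH/g)\ln(mH)$ implies*
$$\mathrm E[T]=O\big(Im(\lambda\ln(mH)+H)\big).$$
*In particular, $\lambda=\lceil CH\ln(mH)\rceil$ gives $\mathrm E[T]=O(ImH\ln^2(mH))$.*

*Proof.* Let $\Phi=1+(P-\min P)/g$ outside the target. By Lemma 3.2, the game is a $\Delta$-level game with $\Delta=\alpha I/g\le1/2$. Assumption 2 holds with $\delta=1/4$.

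Outside the target some player can gain more than $\varepsilon$, and this move raises $P$ by more than $\varepsilon-\alpha$. At most $r$ such moves therefore reach the target or raise $\Phi$ by at least $2\ge1+2\Delta$. The resulting profile differs from the original one in at most $r$ players. Mutation creates it with probability at least $(1-\chi)/H$. So Assumption 1 holds with $h_j=3/(4H)\le\delta$.

Finally, $\Lambda=O(\ln(mH))$, so Assumption 3 holds for large enough $C$. Theorem 4.3 gives the bound. □

For constant $\chi$ and $\varepsilon\ge(4I+1)\alpha$ we have $r=1$, and $O(mI^2k\ln^2(mIk))$ evaluations suffice. If moreover $\alpha=O(\varepsilon/(I^2k))$, a logarithmic population is enough.

### 4.2 All Ordinal Potential Games

In an ordinal potential game, a comparison of profiles that differ in two players can be wrong by any margin. We use a small mutation rate to make such comparisons rare. Recall that $F=9\lambda^4\ln(e\lambda)$.

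**Theorem 4.5.** *Consider an ordinal potential game whose potential takes at most $m$ values. Let $\lambda\ge\log(64mIk)$, and use standard mutation with $0<\chi\le1/(96mIk\lambda F)$. Then Algorithm 1 finds a Nash equilibrium with*
$$\mathrm E[T]=O(mI^2k/\chi).$$
*If the summands of $d$ with $s_i=s'_i$, which are zero, are not evaluated, the expected number of payoff evaluations is $O(mIk\lambda F)$.*

For logarithmic $\lambda$ and the largest admissible $\chi$, these bounds are $m^2I^3k^2$ and $mIk$, up to polylogarithmic factors. In the proof, Lemma 3.4 first removes the diversity of the initial population. Afterwards, each mutant usually spreads or disappears before the next one arrives.

*Proof.* Put $n=8mIk$. The expected number of resamplings per generation is $\nu=\lambda\chi\le1/(12nF)$.

An attempt starts from an arbitrary population and first waits until it is monomorphic. It is aborted if a resampling occurs during this opening stage. It then has at most $n$ rounds. A round waits for a generation with a resampling, and then for the population to be monomorphic again. The attempt is aborted if a round contains a second resampling.

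Resamplings are independent of selection. By Lemma 3.4, an abort has probability at most $\nu F$ in the opening stage and at most $\nu+\nu F$ in each round. The total is at most $3n\nu F\le1/4$.

Until an abort, we couple the rounds with *ideal* rounds. In an ideal round, one uniformly chosen player of one individual is resampled, and selection then runs without mutation. The mutant and the resident differ in at most one player. If their potentials differ, the one with higher potential therefore beats the other.

In that case, let $X=\lambda x$ be the number of copies of the worse profile. The next count $X'$ is binomial with parameters $\lambda$ and $x^2$. Since $\ln(1+x^2)$ is convex on $[0,1]$,
$$\mathrm E[2^{X'}]=(1+x^2)^\lambda\le2^{X}.$$
By optional stopping, the worse profile takes over with probability at most $2^{X-\lambda}$. Thus a worse mutant takes over with probability at most $2^{1-\lambda}$, and a better mutant with probability at least $1/2$.

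It follows that one of $n$ ideal rounds lowers the potential with probability at most $n2^{1-\lambda}\le1/4$. An ideal round that does not start at an equilibrium raises the potential with probability at least $1/(2Ik)$. There are at most $m-1$ increases without a decrease. So an equilibrium or a decrease occurs after at most $2mIk$ rounds in expectation, and within $n$ rounds with probability at least $3/4$. Altogether, an attempt finds an equilibrium with probability at least $1/4$.

A generation contains a resampling with probability at least $1-e^{-\nu}\ge\nu/2$. An attempt thus lasts at most $F+n(2/\nu+F)=O(n/\nu)$ generations in expectation, which gives the first bound.

If zero summands are skipped, tournaments in monomorphic populations are free, and other tournaments within a round cost at most two evaluations. An attempt then costs at most $2I\lambda F+2n\lambda F$ evaluations in expectation. □

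As an example, take a singleton congestion game with $k$ resources and arbitrary costs $c_r(1),\dots,c_r(I)$. Following Ieong et al. [10], replace each cost by its rank. If $v_r$ players use resource $r$, then $-\sum_r\sum_{l\le v_r}\mathrm{rank}(c_r(l))$ is an ordinal potential with at most $I^2k$ values. With zero summands skipped, Theorem 4.5 gives $I^3k^2\,\mathrm{polylog}(Ik)$ evaluations.

A bound of $O(I^4k^2)$ for constant $\chi$ is stated in [8, Theorem 4.4]. Its proof assumes that ranking the costs leaves all tournaments unchanged, which can fail. With two players and constant costs $1,2,3,4,100$, the profile with costs $(3,4)$ beats the one with costs $(1,100)$, but loses to it after ranking. Our proof does not need that step.

### 4.3 The Parameters Must Change

We now construct games on which the parameter regime of [8] fails. In this subsection $k\to\infty$, and implied constants may depend on all fixed parameters.

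**Theorem 4.6.** *Fix $q\in\{1,2\}$, $c\ge1$, $\eta\in(0,1/2)$ and $\chi\in(0,1/4]$. Let $w\ge(2c+2)/\eta$ be even, and let $I=2w$. For every $\alpha>0$ there are $\alpha$-potential games $G_k$, with $I$ players, $k$ strategies per player and a finite set of potential values independent of $k$, with the following property. If*
$$240\ln k\le\lambda\le k^{1/q-\eta},$$
*then with probability $1-o(1)$, Algorithm 1 with standard mutation finds no $\frac14$-Nash equilibrium within $k^c$ generations. For $q=2$, the same potential is also an ordinal potential.*

For $q=1$ and $\alpha\le1/(16I+4)$, Theorem 4.4 finds a $\frac14$-Nash equilibrium of these games in $O(k\ln^2k)$ evaluations with $\lambda=\Theta(k\ln k)$. Here $\Delta$ is constant and $h_*=\Theta(1/k)$. So the term $\Delta/h_*$ in Assumption 3 cannot be replaced by any smaller power of it.

For $q=2$, Theorem 4.5 finds an exact equilibrium with $\lambda=\lceil240\ln k\rceil$ and $\mathrm E[T]\le k^2\,\mathrm{polylog}(k)$. Its restriction on $\chi$ therefore cannot be dropped.

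In the construction, half of the players operate a cyclic clock, which a small bonus drives forwards. The other half must all hold rare strategies at the same time. The values of these strategies oscillate with the clock, and selection discards them faster than mutation can collect them.

*Proof.* **The game.** Put
$$a=\tfrac15\min\{\alpha,1/w\},\quad R=\lceil10/a\rceil,\quad D=\lceil k^{1-1/q+\eta/2}\rceil,\quad\zeta=D/k,\quad W=\lceil1/(\lambda\zeta^q)\rceil.$$
Then
$$\lambda\zeta=O(k^{-\eta/2}),\qquad W=\Omega(k^{\eta/2}),\qquad W\lambda/k=O(k^{-\eta/2}). \tag{5}$$

Each strategy has a *kind*. Each of $w$ *clock players* has $D$ strategies of each kind in $\mathbb Z_R$. Each of $w$ *trackers* has one strategy of kind $+$ and one of kind $-$. All other strategies are of kind *blank*. The *type* of a profile is its vector of kinds. Payoffs depend only on types, and the number of types is constant.

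A type is *valid* if, for some $s\in\mathbb Z_R$ and some multiple $j$ of $q$ with $0\le j<w$, the first $j$ clock players have kind $s+1$ and the others have kind $s$. Its *position* is $p=ws+j\in\mathbb Z_{wR}$. We define $P$ as follows.

- On valid types, each tracker of kind $\pm$ contributes $\frac12\pm\cos\frac{2\pi p}{wR}$, and blank trackers contribute $0$. We add type-dependent perturbations in $[0,a/4]$, chosen so that no two valid types differ in $P$ by an integer multiple of $a$.
- Invalid types receive distinct integers that are at most $-w$, with larger values for larger *scores*. The score is the number of non-blank players plus the number of clock players of kind $0$.

Trackers have payoff $P$, and clock player $i$ has payoff $P+ab_i$. Here $b_i$ is the integer in $[-2,2]$ congruent modulo $R$ to the kind of $i$ minus the kind of the cyclically next clock player. If either kind is blank or there is no such integer, then $b_i=0$.

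A deviation changes the bonus by at most $4a\le\alpha$, so this is an $\alpha$-potential game. If $q=2$, a change of kind by a single clock player involves an invalid type. It thus changes $P$ by at least $1>4a$, and so $P$ is also an ordinal potential.

A blank tracker can always gain at least $\frac12-\frac a4>\frac14$. It therefore suffices to show that every individual in the first $k^c$ generations has a blank tracker.

**Local orders.** For a clock player $i$ and $s\in\mathbb Z_R$, let $\mathcal T_{i,s}$ consist of all invalid types and all valid types in which $i$ has kind $s$. We show that beating is a strict total order on $\mathcal T_{i,s}$.

If one of two distinct types is invalid, their potentials differ by at least $1>4aw$, so the higher potential wins. In particular, valid types beat invalid ones. The valid types in $\mathcal T_{i,s}$ use only the clock kinds $s-1,s,s+1$. Lift these to three consecutive integers. The sum $\tilde p$ of the lifted kinds is then a lift of the position. In all profiles occurring in $d$, each bonus is a difference of lifted kinds. Hence
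$$d(\sigma,\sigma')=P(\sigma)-P(\sigma')+a\big(\tilde p(\sigma)-\tilde p(\sigma')\big). \tag{6}$$
This is nonzero for distinct types, so the valid types are ordered by $P+a\tilde p$.

Every type $\sigma$ is beaten by a type $\sigma^+$ obtained by giving new non-blank kinds to at most $q$ clock players. If $\sigma$ is invalid, give kind $0$ to a clock player that does not have it. If $\sigma$ is valid, advance its position by $q$. In the second case, (6) gives $d(\sigma^+,\sigma)=-d(\sigma,\sigma^+)\ge q(a-2\pi/R)-a/4>0$.

**Populations.** An *erasure* of a type is obtained by making any set of players blank, possibly the empty set. A population is *tame* if some clock player has at most one non-blank kind in it. Its types and all their erasures then lie in one set $\mathcal T_{i,s}$.

A population is *settled at $\sigma$* if it consists of erasures of $\sigma$, at least $5\lambda/9$ individuals have type $\sigma$, and $\sigma$ beats all its other erasures. A resampling is *informative* if it yields a non-blank kind, and *rare* if it yields $+$ or $-$.

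Suppose that $\sigma$ has share $x$ and beats all other types present. An offspring then has type $\sigma$ with probability at least $\frac34(2x-x^2)$. This is at least $\frac{13}{12}x$ for $x\le\frac59$, and at least $\frac{65}{108}$ for $x\ge\frac59$. In the latter case, Hoeffding's inequality gives
$$\Pr\big[\text{the next share is below }\tfrac59\big]\le e^{-2(5/108)^2\lambda}\le1/k. \tag{7}$$

*Claim 1. With probability $\Omega(1)$, a tame population settles within $O(\ln k)$ generations at a type of the same set $\mathcal T_{i,s}$ that is at least as good as its best type.*

By (5), these generations contain no informative resampling with probability $1-o(1)$, and we condition on this event. Mutation then blanks each player independently with a probability in $[\chi/(2I),\chi/I]$. The estimates above remain valid.

Let $\sigma$ be the best type present. We apply Lemma 3.3 with $\beta=1/12$, $K=\lambda$, $B=48\lambda$ and $\mu_t=0$. We have $\theta_t\ge1/24$ for some $t=O(\ln k)$. So with probability at least $1-e^{-1/48}$, by that time a better type appears or $\sigma$ reaches share $5/9$.

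While $\sigma$ is best and has at least this share, the expected number of individuals that are not erasures of $\sigma$ shrinks by a factor of $8/9$ per generation. Indeed, such an individual needs a parent that is not an erasure of $\sigma$, and this parent must avoid meeting $\sigma$. By (7) and Markov's inequality, with probability $1-o(1)$ these individuals vanish within $O(\ln k)$ generations, or a better type appears. If they have vanished and $\sigma$ has a better erasure, the next generation contains it with probability $\Omega(1)$.

Thus, with probability $\Omega(1)$, the population settles at $\sigma$ or acquires a better type within $O(\ln k)$ generations. A constant number of repetitions proves the claim.

*Claim 2. Starting from a tame population, with probability $\Omega(1)$ one of the next $O(W)$ populations is not tame or has only blank trackers.*

Consider a population settled at $\sigma$. While $\sigma$ has share at least $5/9$, each offspring has type $\sigma^+$ with probability $\Omega(\zeta^q)$. By (7) and $W/k=o(1)$, with probability $\Omega(1)$ one of the next $W$ populations contains both $\sigma$ and another type that $\sigma$ does not beat. If that population is tame, Claim 1 applies. It then settles with probability $\Omega(1)$ at a type that beats $\sigma$ within a common set $\mathcal T_{i,s}$.

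We apply Claim 1 once and then repeat this step $L$ times, for a large constant $L$. This takes $O(W)$ generations. By (5), they contain a rare resampling with probability $o(1)$. So with probability $\Omega(1)$ we meet a population that is not tame, or we obtain successive settled types $\sigma_0,\dots,\sigma_L$ without any rare resampling.

In the second case, all but a bounded number of initial types are valid. Lift their positions consistently. Each step changes $\tilde p$ by at most $2w$. By (6), it raises $P+a\tilde p$ by at least a positive constant, since there are finitely many pairs of types. As $P$ is bounded, $\tilde p$ advances by more than $2wR$ if $L$ is large enough.

Hence one settled type has position within $2w$ of $0$, and another has position within $2w$ of $wR/2$. At the first, kind $-$ contributes less than $-0.4$, so blanking a tracker of this kind would give a better erasure. That settled population therefore contains no kind $-$. Likewise, the other contains no kind $+$. Neither kind returns without a rare resampling, which proves the claim.

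**Conclusion of the proof.** Let $W_1=\lceil\ln^3k\rceil$ and $W_2=\lceil W\ln^2k\rceil$. For a given starting generation, consider these events:

1. The next $W_1$ populations are tame, but none is settled.
2. The next $W_2$ populations are tame, and each contains a non-blank tracker.
3. The next $W_1$ generations contain at least $w$ informative resamplings.
4. The next $W_2$ generations contain at least $w$ rare resamplings.

By the claims, the first two have probability $e^{-\Omega(\ln^2k)}$. The last two have probability at most $O(W_1\lambda\zeta)^w$ and $O(W_2\lambda/k)^w$. By (5), both bounds are at most $k^{-\eta w/2+o(1)}\le k^{-c-1+o(1)}$. So with probability $1-o(1)$, none of these events occurs for any starting generation up to $k^c$. With probability $1-O(\lambda\zeta)$, the population $P_0$ is entirely blank, and hence settled. Assume all of this.

We show by induction that $P_t$ is tame for all $t\le k^c$. If all earlier populations are tame, then one of the last $W_1$ is settled. Since then there have been fewer than $w$ informative resamplings. Some clock player has had none, so $P_t$ is tame.

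It follows that one of the last $W_2$ populations had only blank trackers. Since then there have been fewer than $w$ rare resamplings. Some tracker is therefore blank in every individual of $P_t$. □

## 5 Conclusion

The runtime guarantee of NCP-CoEA does not depend on a comparison that is always consistent with the levels. A larger population compensates for errors of bounded size, which covers near-potential games. A smaller mutation rate compensates for errors between profiles that differ in several players, which covers all ordinal potential games. Logarithmic populations with a constant mutation parameter do not suffice for either class.

Two questions remain open. We do not know whether the factor $I$ in the accuracy needed for a polynomial bound in Theorem 4.4 can be reduced. We also do not know whether Theorem 4.6 holds for weighted potential games.
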